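# Generic Local Superlinear Convergence of the Modified Hestenes-Stiefel Method with Exact Line Search and No Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical superlinear convergence theorems for nonlinear conjugate gradient methods require restarts. We study the modified Hestenes-Stiefel (MHS) method of Wei, Huang and Tao, with exact line search and no restarts. Let the objective be $C^3$ near a minimizer whose Hessian is positive definite and has $m\ge2$ distinct eigenvalues. For almost every value of the third derivative at the minimizer, the method converges $m$-step superlinearly from an open set of starting points of density one at the minimizer. If $m\ge3$, then for almost every third derivative, each neighborhood of the minimizer also contains an open set of starting points from which convergence is only linear.

**Keywords** conjugate gradient method; exact line search; restart; superlinear convergence; Kronecker's theorem.

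**MR Subject Classification** 90C30; 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. A conjugate gradient method minimizes $f$ by the iteration

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=g(x_k)$ and $t_k$ comes from a line search. Classical choices of $\beta_{k+1}$ include those of Hestenes and Stiefel (HS) [9], Fletcher and Reeves (FR) [7], and Dai and Yuan (DY) [4]. Building on [16], Wei, Huang and Tao [15] introduced the MHS formula

$$\beta_{k+1}^{\rm HS*}=\frac{\|g_{k+1}\|^2-(g_{k+1}^{\rm T}g_k)^2/\|g_k\|^2}{d_k^{\rm T}(g_{k+1}-g_k)}. \tag{1.2}$$

This is the DY parameter multiplied by the squared sine of the angle between $g_k$ and $g_{k+1}$. They proved sufficient descent and global convergence under a strong Wolfe-Powell line search, and reported slightly better average performance than that of HS. Global convergence under the weak Wolfe-Powell conditions follows from Dai and Yuan [5].

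For the classical formulas, the local rate depends on restarts. Cohen [2] and McCormick and Ritter [11] proved $n$-step quadratic convergence when the direction is periodically reset to $-g_k$. Crowder and Wolfe [3] showed that the rate can be merely linear otherwise. Powell [13] proved that on a convex quadratic, with an arbitrary downhill first direction, the classical method either terminates or converges only linearly, and that the latter is more usual. This is a main reason for restart procedures such as that of [14]. The recent worst-case bounds of Das Gupta, Freund, Sun and Taylor [6] for unrestarted methods are also linear. We have found no published analysis of the local rate of (1.2).

In this paper we ask whether the squared sine in (1.2) can do the work of a restart on a nonquadratic function. It looks too weak for this. It differs from one only to second order in the loss of orthogonality, and it stays away from zero on the runs we study. Nevertheless the answer is generically yes.

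Suppose that the line search is exact, that $f$ is $C^3$ near a minimizer, and that the Hessian there is positive definite with $m\ge2$ distinct eigenvalues. For almost every third derivative and every fixed $N$, Theorem 3.1 gives

$$\|g_{k+m}\|\le k^{-N}\|g_k\|\quad\text{for all large }k$$

from an open set of starting points of density one at the minimizer. For $m\ge3$, Theorem 4.1 shows that "density one" cannot be replaced by "almost all nearby points".

The proof follows a vector $\psi_k$ that measures the failure of finite termination. Up to small errors, each step multiplies $\psi_k$ by the squared sine. When $\psi_k$ is small, the logarithms of the ratios $\|g_k\|/\|g_{k+1}\|$ behave like the gaps between $m$ particles moving uniformly on a circle. Kronecker's theorem brings the particles together again and again, and each meeting reduces $\psi_k$. The function that defines $\psi_k$ has the form familiar from the integrals of the discrete Neumann system [12]. The uniform motion parallels the tropical limit of the periodic Toda lattice [10]. No result of those theories is used.

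Section 2 states the algorithm and derives the basic identities. Section 3 proves superlinear convergence, and Section 4 treats the starting points with linear convergence. Conclusions are given in Section 5.

## 2. Algorithm and preliminaries

**Algorithm 2.1** (MHS method with exact line search)

Step 0. Choose $x_1$, and put $d_1=-g_1$, $k=1$.

Step 1. Stop if $g_k=0$. Otherwise let $t_k$ be the first positive local minimizer of $f(x_k+td_k)$.

Step 2. Compute $x_{k+1}$ and $d_{k+1}$ from (1.1) and (1.2). Increase $k$ by one and return to Step 1.

The following assumptions are in force throughout.

**Assumption A** The function $f$ is $C^3$ near a point $x^*$ with $g(x^*)=0$. The matrix $A=\nabla^2f(x^*)$ is positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_m$ and $m\ge2$.

**Assumption B** The point $x_1$ lies in a fixed compact convex neighborhood $\Omega$ of $x^*$. This neighborhood is a component of a level set of $f$, and is so small that $f$ is $C^3$ and $A/2\preceq\nabla^2f\preceq2A$ on it.

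We write $\mathcal T=\nabla^3f(x^*)$. The letter $C$ denotes positive constants independent of the run and of the iteration index. Put

$$a_k=\|g_k\|,\quad q_k=\frac{g_k}{a_k},\quad r_k=\frac{g_{k+1}}{t_ka_k},\quad b_k=\|r_k\|,$$

$$I_k=q_k^{\rm T}r_k,\quad c_k=q_k^{\rm T}q_{k+1},\quad s_k=1-c_k^2.$$

Exact line search gives $g_{k+1}^{\rm T}d_k=0$ and $g_k^{\rm T}d_k=-a_k^2$. Hence

$$\beta_{k+1}=s_k\frac{a_{k+1}^2}{a_k^2},\qquad \frac{a_{k+1}}{a_k}=t_kb_k,\qquad r_k=b_kq_{k+1},\qquad I_k=b_kc_k. \tag{2.1}$$

Since $f$ decreases, the iterates stay in $\Omega$ and $a_j\le Ca_k$ for $j\ge k$. If $A_k$ is the mean of the Hessian over $[x_k,x_{k+1}]$, then

$$g_{k+1}-g_k=t_kA_kd_k,\qquad A_k=A+O(a_k). \tag{2.2}$$

Let $p^i$ denote the projection of a vector $p$ on the eigenspace of $\lambda_i$. For a complex variable $z$, define

$$\langle p,w\rangle=p^{\rm T}(A-z)^{-1}w,\qquad G(p,w)=\langle p,p\rangle\langle w,w\rangle-\langle p,w\rangle^2,$$

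and $\Psi(p,w)=G(p,w)-\langle p,w\rangle$. With $\mu_i(p,w)=\sum_{l\ne i}(p^l\cdot w^l)/(\lambda_l-\lambda_i)$, partial fractions give

$$\Psi(p,w)=\sum_{i=1}^m\left(\frac{\varphi_i}{\lambda_i-z}+\frac{\|p^i\wedge w^i\|^2}{(\lambda_i-z)^2}\right), \tag{2.3}$$

$$\varphi_i=\mu_i(w,w)\|p^i\|^2+\mu_i(p,p)\|w^i\|^2-(1+2\mu_i(p,w))\,p^i\cdot w^i. \tag{2.4}$$

Here $\|p\wedge w\|^2=\|p\|^2\|w\|^2-(p\cdot w)^2$.

For $(p,w)=(q_k,r_k)$, put $\psi_k^i=(\varphi_i,\,p^i\wedge w^i)$. We call $\psi_k=(\psi_k^1,\dots,\psi_k^m)$ the *defect*, and measure it in the Euclidean norm. Letting $z\to\infty$ in (2.3) gives $I_k=-\sum_i\varphi_i$, so $|I_k|\le C\|\psi_k\|$. Also, $\psi_k\neq0$ implies $g_{k+1}\ne0$.

**Lemma 2.1** *Suppose that $g_{k+1}\ne0$ and $|I_k|\le1$. Then $\|d_j\|/a_j$, $t_j$, $1/t_j$ and $b_j$ are at most $C$ for $j=k,k+1$. Moreover, $\|\psi_k\|\le Cb_k$, and $s_k\ge s_*$ for a constant $s_*\in(0,1)$. There is a number $|\alpha_{k+1}|\le C$ such that*

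$$Aq_{k+1}=\alpha_{k+1}q_{k+1}-r_{k+1}-s_kb_kq_k+O(a_{k+1}). \tag{2.5}$$

*Finally,*

$$I_{k+1}=s_kI_k(1-t_kI_k)+s_k\frac{d_{k+1}^{\rm T}(A_{k+1}-A_k)d_k}{a_k^2}, \tag{2.6}$$

*where the last term is $O(a_{k+1})$, and*

$$\psi_{k+1}=s_k\psi_k+O(I_k^2+a_{k+1}). \tag{2.7}$$

**Proof** Let $\xi_j=\|d_j\|/a_j\ge1$. The number $1/t_j=d_j^{\rm T}A_jd_j/a_j^2$ lies between $\xi_j^2/C$ and $C\xi_j^2$. By (2.2),
$$I_k=1/t_k+g_k^{\rm T}A_kd_k/a_k^2.$$
Thus $\xi_k^2\le C(1+\xi_k)$, so $\xi_k\le C$, and $\xi_{k+1}\le1+\xi_ka_{k+1}/a_k\le C$. Since $q_{k+1}\perp d_k$, we have $s_k\ge\xi_k^{-2}$. The other bounds follow from (2.1) and (2.4).

Multiplying $g_{k+1}=\beta_{k+1}d_k-d_{k+1}$ by $A/a_{k+1}$ and using (2.2) gives (2.5), with $\alpha_{k+1}=\beta_{k+1}/t_k+1/t_{k+1}$. Next,

$$g_{k+2}^{\rm T}g_{k+1}=\beta_{k+1}g_{k+2}^{\rm T}d_k=\beta_{k+1}t_{k+1}d_{k+1}^{\rm T}A_{k+1}d_k,$$

so $I_{k+1}=s_kd_{k+1}^{\rm T}A_{k+1}d_k/a_k^2$. On the other hand,

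$$t_kd_{k+1}^{\rm T}A_kd_k=g_{k+1}^{\rm T}g_k-c_k^2a_{k+1}^2=t_ka_k^2I_k(1-t_kI_k).$$

These two identities prove (2.6).

For the wedge components, (2.7) follows from (2.5) by projecting on an eigenspace and taking the wedge product with $q_{k+1}^i$. For the other components, put

$$q=q_{k+1},\qquad w=s_kb_kq_k,\qquad r=(\alpha_{k+1}-A)q-w.$$

Then $r=r_{k+1}+O(a_{k+1})$. The Gram determinant $G(q,r)$ is unchanged when a multiple of $q$ is added to $r$. Therefore

$$G(q,r)=G(q,w+(A-z)q)=G(q,w)+\langle q,q\rangle(2q^{\rm T}w+q^{\rm T}Aq-z)-2\langle q,w\rangle-1.$$

Subtracting $\langle q,r\rangle=(\alpha_{k+1}-z)\langle q,q\rangle-\langle q,w\rangle-1$, we obtain

$$\Psi(q,r)=\Psi(q,w)+\langle q,q\rangle\,q^{\rm T}(w-r).$$

By (2.6), $q^{\rm T}(w-r)=s_kI_k-I_{k+1}+O(a_{k+1})=O(I_k^2+a_{k+1})$. Since $(1-s_k)b_k^2=I_k^2$, we also have

$$\Psi(q,w)=s_k\Psi(q_k,r_k)-s_kI_k^2\,G(q_k,q_{k+1}).$$

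Taking residues at each $\lambda_i$ proves (2.7). □

The next lemma shows that a small defect forces a large reduction of the gradient within $m$ steps.

**Lemma 2.2** *There is $\zeta_0>0$ with the following properties. If $\zeta=\|\psi_k\|+a_{k+1}\le\zeta_0$ and $g_{k+m+1}\ne0$, then*

$$b_{k+1}\cdots b_{k+m}\le C\zeta^{1/2},\qquad a_{k+m+1}\le C\zeta^{1/2}a_{k+1}. \tag{2.8}$$

*If $\|\psi_j\|+a_{j+1}\le\zeta_0$ for $k\le j\le K$, then*

$$a_{j+1}\le C(s_*/4)^{j-k}a_{k+1},\qquad k\le j\le K. \tag{2.9}$$

**Proof** By Lemma 2.1, $\|\psi_j\|+a_{j+1}\le C\zeta$ for $k\le j\le k+m$. Put $D_j=\langle q_j,q_j\rangle$ and $E_j=\langle q_j,r_j\rangle$. Fix a constant $R>2\lambda_m$ so large that $|E_j|\le1/2$ for $|z|\ge R$. On the circle $|z|=R$, for $k<j\le k+m$,

$$b_j^2D_jD_{j+1}=E_j(1+E_j)+O(\zeta),\qquad(\alpha_j-z)D_j=1+E_j+E_{j-1}+O(\zeta).$$

The first relation is (2.3). The second follows from (2.5) and the bound $(1-s_{j-1})b_{j-1}\le|I_{j-1}|$. Hence the functions $M_j=D_j/(1+E_{j-1})$ satisfy

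$$b_j^2M_jM_{j+1}=(\alpha_j-z)M_j-1+O(\zeta). \tag{2.10}$$

Let $\omega(z)=\prod_i(z-\lambda_i)$, and define

$$F_0=\omega(1+E_k),\qquad F_1=F_0M_{k+1},\qquad F_{l+1}=b_{k+l}^2F_lM_{k+l+1}\quad(1\le l\le m).$$

Both $F_0$ and $F_1=\omega D_{k+1}$ are polynomials. By (2.10), on the circle,

$$F_{l+1}=(\alpha_{k+l}-z)F_l-b_{k+l-1}^2F_{l-1}+O(\zeta),$$

where the coefficient of $F_{l-1}$ is replaced by $-1$ when $l=1$. Thus $F_{m+1}$ differs there from a polynomial by $O(\zeta)$.

But $F_{m+1}$ is holomorphic for $|z|\ge R$ and behaves like $\pm(b_{k+1}\cdots b_{k+m})^2/z$ at infinity. Integration over the circle proves the first inequality in (2.8). The second follows from (2.1). Iterating it, with $\zeta_0$ small enough, gives (2.9). □

## 3. Superlinear convergence results

Let $\psi^*$ be a unit vector in the space of defects, with all blocks $\psi^{*i}$ nonzero. Define an $m\times m$ matrix $B$ and a vector $v$ by

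$$B_{ii}=\log\|\psi^{*i}\|,\qquad B_{il}=\log|\lambda_i-\lambda_l|\ \ (l\ne i),\qquad v_i=\sum_lB_{il}.$$

We call $\psi^*$ *nonresonant* if $\sum_i\varphi_i^*\ne0$ and $v_2-v_1,\dots,v_m-v_1$ are linearly independent over $\mathbb Q$. In Lemmas 3.1–3.3 a nonresonant $\psi^*$ is fixed, and constants may depend on it. An index $k$ is *$\eta$-regular* if

$$0<\|\psi_k\|\le\eta,\qquad\big\|\psi_k/\|\psi_k\|-\psi^*\big\|\le\eta,\qquad a_{k+1}\le\eta\|\psi_k\|.$$

The defect can be factorized at any index $j$ for which $b=b_j>0$ is small. Put $\mu=\mu_i(q_{j+1},q_{j+1})$ and $\mu'=\mu_i(q_j,q_j)$. Let $\theta=1+O(b)$ solve
$$\theta+b^2\mu\mu'/\theta=1+2b\mu_i(q_j,q_{j+1}),$$
and set

$$U_j^i=q_{j+1}^i-\frac{b\mu}{\theta}q_j^i,\qquad V_j^i=q_j^i-\frac{b\mu'}{\theta}q_{j+1}^i. \tag{3.1}$$

By (2.4), $\varphi_i=-b\theta\,U_j^i\cdot V_j^i$. Also $V_j^i\wedge U_j^i=(1+O(b^2))\,q_j^i\wedge q_{j+1}^i$. Consequently

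$$b_j\|U_j^i\|\,\|V_j^i\|=(1+O(b_j))\|\psi_j^i\|. \tag{3.2}$$

The positions of the particles mentioned in Section 1 are

$$y_i(j)=H_j+\log\|U_j^i\|,\qquad\text{where } H_j=\sum_{l\le j}\log b_l.$$

**Lemma 3.1** *Consider a sequence of runs, together with numbers $\epsilon\to0$ and indices $j<j'\le j+m$. Suppose that $b_j\to0$, $b_{j'}\to0$, and*

$$\psi_l=\epsilon(\psi^*+o(1)),\qquad a_{l+1}=o(\epsilon),\qquad c_l=o(1) \tag{3.3}$$

*for $j\le l\le j'$. Put $\ell=\log(1/\epsilon)$. Then there are vectors $\nu$ of nonnegative integers, with sum $j'-j$, such that*

$$y(j')-y(j)=B\nu-\ell\nu+o(1). \tag{3.4}$$

**Proof** It suffices to show that every subsequence has a further subsequence on which (3.4) holds. We may therefore assume that $j'-j$ is constant and that the vectors and coefficients in (2.5) converge. By splitting at intermediate indices with $b_l\to0$, we may also assume that $P=b_{j+1}\cdots b_{j'-1}$ has a positive limit. An empty product equals one.

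The limits of $q_{j+1},\dots,q_{j'}$ are unit vectors, and consecutive ones are orthogonal. They satisfy the symmetric three-term recurrence obtained from (2.5), with both boundary terms absent. By the usual Lanczos induction they are orthonormal. They span an invariant subspace on which $A$ is represented by an irreducible tridiagonal matrix $J$.

The eigenvalues of $J$ are $\lambda_l$, $l\in S$, for a set $S$ of $j'-j$ indices. The off-diagonal corner entry of $(J-z)^{-1}$ is

$$\kappa(z)=\frac{\lim P}{\prod_{l\in S}(\lambda_l-z)}.$$

We take $\nu$ to be the indicator vector of $S$, and note that

$$y_i(j')-y_i(j)=\log\big(Pb_{j'}\|U_{j'}^i\|/\|U_j^i\|\big). \tag{3.5}$$

First let $i\in S$. The vectors $U_j^i$ and $V_{j'}^i$ have the same limits as $q_{j+1}^i$ and $q_{j'}^i$, and these limits are parallel. Taking the residue of $\kappa$ at $\lambda_i$ gives

$$\|U_j^i\|\,\|V_{j'}^i\|\to\frac{\lim P}{\prod_{l\in S\setminus\{i\}}|\lambda_l-\lambda_i|}.$$

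Together with (3.2) at $j'$ and (3.5), this proves the $i$th component of (3.4).

Now let $i\notin S$. Put

$$X=b_jq_j^i,\qquad Y=b_{j'}q_{j'+1}^i,\qquad\varrho=\|X\|+\|Y\|+\epsilon.$$

Projecting (2.5) on the $i$th eigenspace gives a linear system for $q_{j+1}^i,\dots,q_{j'}^i$. Its matrix tends to the invertible matrix $J-\lambda_i$. Up to $o(\epsilon)$, its right side consists of $s_jX$ in the first row and $Y$ in the last.

The first and last diagonal entries of $(J-\lambda_i)^{-1}$ are the limits of $\mu_i(q_{j+1},q_{j+1})$ and $\mu_i(q_{j'},q_{j'})$. Their contributions therefore cancel in (3.1). With $\kappa=\kappa(\lambda_i)$, we obtain

$$U_j^i=\kappa Y+o(\varrho),\qquad b_{j'}U_{j'}^i=Y+o(\varrho),$$

$$V_{j'}^i=\kappa X+o(\varrho),\qquad b_jV_j^i=X+o(\varrho).$$

By (3.2), $\epsilon\le C\varrho^2$. Along a subsequence, one of $\|X\|$ and $\|Y\|$ is thus at least $\varrho/3$.

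If this is $\|Y\|$, then $b_{j'}\|U_{j'}^i\|/\|U_j^i\|\to1/|\kappa|$. If it is $\|X\|$, then $b_j\|V_j^i\|/\|V_{j'}^i\|\to1/|\kappa|$. By (3.2) and (3.3), the quotient of these two ratios tends to one, so the first limit holds in both cases. Substitution in (3.5) proves (3.4). □

We now show that consecutive gradients cannot remain too close to orthogonal for long.

**Lemma 3.2** *For every $\delta\in(0,1)$ there are $L>0$ and $\eta\in(0,1)$ with the following property. If $k$ is $\eta$-regular and $\epsilon=\|\psi_k\|$, then $c_j^2\ge\epsilon^\delta$ for some $j$ with $k\le j\le k+L\log(1/\epsilon)$.*

**Proof** Put $\gamma=\delta/(7m)$. Kronecker's theorem [8, Theorem 444] says that a ray whose direction has rationally independent coordinates is dense modulo the integer lattice. Apply it to $(v_2-v_1,\dots,v_m-v_1)$. By compactness there is $L_0$ such that, for every $y\in\mathbb R^m$ and some $\tau\in[0,L_0]$, all coordinates of $y+\tau v$ lie within $\gamma$ of one number modulo 1. Take $L=mL_0+1$.

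Suppose that no $\eta$ works. Then there is a sequence of runs with $\eta\to0$ in which $c_j^2<\epsilon^\delta$ throughout $W=[k,k+L\ell]$, where $\ell=\log(1/\epsilon)$. Induction with (2.7) and (2.9) gives

$$\|\psi_j-\psi_k\|\le C\big(L\ell(\epsilon^{1+\delta}+\epsilon^2)+a_{k+1}\big)=o(\epsilon),\qquad j\in W.$$

So the runs do not stop in $W$, and (3.3) holds uniformly there.

Call $j\in W$ a *cut* if $b_j\le1/\ell$. By (2.8), any $m$ consecutive indices of $W\setminus\{k\}$ include a cut with

$$b_j\le C\epsilon^{1/(2m)}. \tag{3.6}$$

At every cut, (3.1) and (3.2) give $\epsilon/C\le\|U_j^i\|\le2$ and $\max_i\|U_j^i\|\ge1/C$. Hence

$$H_j=\max_iy_i(j)+O(1),\qquad|y_i(j)-y_l(j)|\le\ell+O(1). \tag{3.7}$$

Lemma 3.1 holds uniformly over pairs of consecutive cuts, since it can be applied to the worst pair in each run. Let $j_0$ be the first cut. Summing (3.4) up to a cut $j$ gives

$$y(j)=y(j_0)+B\nu-\ell\nu+o(\ell),$$

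where $\nu$ is now a nonnegative integer vector with sum $j-j_0\le L\ell$. Since $B\nu=O(\ell)$, (3.7) shows that the coordinates of $\nu$ differ by $O(1)$. Each therefore equals $(j-j_0)/m+O(1)$, and

$$\frac{y_i(j)}{\ell}\equiv\frac{y_i(j_0)}{\ell}+\frac{j-j_0}{m\ell}\,v_i+o(1)\pmod 1. \tag{3.8}$$

Choose $\tau$ for the vector $y(j_0)/\ell$. Let $j'$ be a cut satisfying (3.6) in the interval $(j_0+m\tau\ell,\;j_0+m\tau\ell+m]$, and let $j$ be the preceding cut. By (3.7) and (3.8), both $H_j/\ell$ and $H_{j'}/\ell$ lie within $\gamma+o(1)$ of the same number modulo 1. There is no cut between $j$ and $j'$, so

$$H_{j'}-H_j=\log b_{j'}+O(\log\ell).$$

Thus $-\ell^{-1}\log b_{j'}$ is eventually within $3\gamma$ of an integer. That integer is positive, by (3.6) and $3\gamma<1/(2m)$. Hence $b_{j'}\le\epsilon^{1-3\gamma}$.

Since $\sum_i\varphi_i^*\neq0$, we have $|I_{j'}|\ge\epsilon/C$. It follows that

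$$c_{j'}^2=I_{j'}^2/b_{j'}^2\ge\epsilon^{6\gamma}/C>\epsilon^\delta$$

for small $\epsilon$, a contradiction. □

**Lemma 3.3** *For every $N\ge1$ there is $\eta_0>0$ such that each run with an $\eta_0$-regular index is infinite and satisfies*

$$a_{j+m}\le j^{-N}a_j,\qquad a_j\ge e^{-Cj^2}\qquad\text{for all large }j. \tag{3.9}$$

**Proof** Take $\delta=1/(8N)$, and let $L,\eta$ be given by Lemma 3.2. Constants may now depend on $N$. Let $k$ be $\eta_0$-regular, and put $\epsilon=\|\psi_k\|$, $\sigma_k=1$ and $\sigma_{j+1}=s_j\sigma_j$. We claim that, if $\eta_0$ is small enough,

$$\|\psi_j/\sigma_j-\psi_k\|\le\eta\epsilon/8\qquad\text{for all }j\ge k. \tag{3.10}$$

Suppose that (3.10) holds for $k\le j\le K$. For these indices, $\|\psi_j\|$ is within a factor 2 of $\sigma_j\epsilon$, and (2.9) gives
$$a_{j+1}\le C4^{k-j}\sigma_ja_{k+1}.$$
So all of them are $\eta$-regular when $\eta_0$ is small.

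Put $\epsilon_p=2^{-p}\epsilon$, and let $n_p$ count the indices $j\in[k,K]$ with $2^{-p-1}<\sigma_j\le2^{-p}$. These indices are consecutive. By Lemma 3.2, each block of $C\log(1/\epsilon_p)$ of them contains an index with $s_j\le1-\epsilon_p^\delta/C$. As $\sigma_j$ falls by less than a factor 2 over this range,

$$n_p\le C\epsilon_p^{-\delta}\log(1/\epsilon_p)\le C\epsilon_p^{-2\delta}. \tag{3.11}$$

Therefore $\sum_{j=k}^K\sigma_j\epsilon\le C\sum_p\epsilon_p^{1-2\delta}\le C\epsilon^{1/2}$. By (2.7),

$$\Big\|\frac{\psi_{K+1}}{\sigma_{K+1}}-\psi_k\Big\|\le C\sum_{j=k}^K\Big(\sigma_j\epsilon^2+\frac{a_{j+1}}{\sigma_j}\Big)\le C\epsilon(\epsilon^{1/2}+\eta_0).$$

This is at most $\eta\epsilon/8$ for small $\eta_0$, which proves (3.10). In particular the defect never vanishes, so the run is infinite.

Summing (3.11) gives $j-k\le C(\sigma_j\epsilon)^{-2\delta}$. Hence $\|\psi_j\|+a_{j+1}=O(j^{-4N})$, and (2.8) proves the first inequality in (3.9). The second follows from

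$$a_{j+1}/a_j=t_jb_j\ge\|\psi_j\|/C\ge\epsilon s_*^{j-k}/C.\qquad\square$$

It remains to show that the standard start $d_1=-g_1$ usually produces a regular index.

Let $\mathcal U$ be the set of unit vectors $u$ with $u^i\ne0$ for all $i$. A bar denotes a quantity generated by Algorithm 2.1 on $\frac12x^{\rm T}Ax$ from $\bar x_1=u$. This run is the linear conjugate gradient method. For $u\in\mathcal U$, the points $\bar x_1,\dots,\bar x_m$ are linearly independent and $\bar x_{m+1}=0$. Thus $\bar d_m$ is parallel to $A^{-1}\bar q_m$. The residue formula in the proof of Lemma 3.1, with $S=\{1,\dots,m\}$, shows that $\bar q_m^i\ne0$ for every $i$.

**Lemma 3.4** *Let $x_1=x^*+hu$, where $u\in\mathcal U$. As $h\downarrow0$, locally uniformly in $u$,*

$$r_m=h\Gamma+o(h),\qquad a_{m+1}=O(h^2). \tag{3.12}$$

*For fixed $A$, the vector $\Gamma=\Gamma(u,\mathcal T)$ is semialgebraic in $(u,\mathcal T)$ and linear in $\mathcal T$. For each $u$, the range of $\mathcal T\mapsto\Gamma$ is the hyperplane $\bar d_m^\perp$.*

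**Proof** Put $f_h(x)=h^{-2}(f(x^*+hx)-f(x^*))$. The run on $f_h$ from $u$ has the same $t_k$, $q_k$ and $r_k$ as the original run. The gradient of $f_h$ is $C^1$ in $(x,h)$ up to $h=0$, with

$$\nabla f_h(x)=Ax+h\nabla Q(x)+o(h),\qquad Q(x)=\tfrac16\mathcal T[x,x,x].$$

By the implicit function theorem, the first $m$ steps are $C^1$ in $(u,h)$. This proves (3.12) and the stated dependence on $(u,\mathcal T)$. Since $r_m\perp d_m$, we have $\Gamma\perp\bar d_m$.

For surjectivity, choose a vector $p$ orthogonal to $\bar x_1,\dots,\bar x_{m-1}$ with $p^{\rm T}\bar x_m=1$. Take $Q(x)=(p^{\rm T}x)^2(e^{\rm T}x)$, where $e\in\mathbb R^n$. Then $\nabla Q$ vanishes at $0,\bar x_1,\dots,\bar x_{m-1}$. The vector

$$w=\nabla Q(\bar x_m)=e+2(e^{\rm T}\bar x_m)p$$

can be prescribed arbitrarily, because $e\mapsto w$ has determinant 3.

Take $w\perp\bar d_{m-1}$, and let a dot denote the $h$-derivative at zero of the run on $f_h$. The first $m$ iterates have derivative zero, and $\dot g_m=w$. Also $\dot s_{m-1}=0$, because $\bar c_{m-1}=0$. Hence

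$$\dot d_m=-w+\frac{2\bar g_m^{\rm T}w}{\bar a_{m-1}^2}\bar d_{m-1},\qquad\bar t_m\bar a_m\Gamma=A(\bar t_m\dot d_m+\dot t_m\bar d_m).$$

If $\Gamma=0$, then $\dot d_m=\chi\bar d_m=\chi(-\bar g_m+\bar\beta_m\bar d_{m-1})$ for a scalar $\chi$. Comparing the components orthogonal and parallel to $\bar d_{m-1}$ gives $w=\chi\bar g_m$ and $2\chi\bar\beta_m=\chi\bar\beta_m$. So $\chi=0$ and $w=0$. The map $w\mapsto\Gamma$ is thus injective between spaces of dimension $n-1$, and therefore onto. □

By (2.4) and (3.12), $\psi_m=h\psi'+o(h)$ and $I_m=hI'+o(h)$, where

$$\psi'^{\,i}=(-\bar q_m^i\cdot\Gamma^i,\ \bar q_m^i\wedge\Gamma^i),\qquad\|\psi'^{\,i}\|=\|\bar q_m^i\|\,\|\Gamma^i\|,\qquad I'=\bar q_m^{\rm T}\Gamma. \tag{3.13}$$

We can now give the main result.

**Theorem 3.1** *Let $A$ be positive definite with $m\ge2$ distinct eigenvalues. There is a Lebesgue null set of symmetric trilinear forms, depending only on $A$, with the following property.*

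*Suppose that $f$ satisfies Assumption A with this Hessian, and that $\nabla^3f(x^*)$ is outside the null set. Then, for almost every unit vector $u$ and every $N\ge1$, there is $h_0>0$ such that Algorithm 2.1, started at $x^*+hu$ with $0<h<h_0$, does not terminate and satisfies*

$$\|g_{k+m}\|\le k^{-N}\|g_k\|\qquad\text{for all large }k.$$

*For each $N$, the starting points with this property contain an open set of density one at $x^*$.*

**Proof** Fix $u\in\mathcal U$. We show that $\psi'/\|\psi'\|$ is nonresonant for almost every $\Gamma\in\bar d_m^\perp$.

The vectors $\bar q_m$ and $\bar d_m$ are not parallel, and all their eigencomponents are nonzero. So $I'\ne0$ and every $\Gamma^i\ne0$ for almost every $\Gamma$.

If $n=2$, then $\Gamma\perp A^{-1}\bar q_m$ gives $v_2-v_1=\log(\lambda_2/\lambda_1)\ne0$, as required.

If $n\ge3$, a rational relation among the $v_i-v_1$ says that $\prod_i\|\Gamma^i\|^{2l_i}$ has a prescribed positive value, for some nonzero integer vector $l$ with sum zero. There is an index $i$ with $l_i\ne0$ for which $\bar d_m^\perp$ contains a vector whose $i$th eigencomponent, and no other, vanishes. Indeed, when $m\ge3$ any index with $l_i\ne0$ will do. When $m=2$, choose $i$ so that the other eigenspace has dimension at least two. Near such a vector the product tends to $0$ or $\infty$. Each relation therefore confines $\Gamma$ to a proper algebraic subset, and there are only countably many relations.

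By Lemma 3.4 and Fubini's theorem, for almost every $\mathcal T$ the vector $\psi^*=\psi'/\|\psi'\|$ is nonresonant for almost every $u$. Fix such a $u$, and take $\eta_0$ from Lemma 3.3. By (3.12) and (3.13), the index $m$ is $(\eta_0/2)$-regular for all small $h$. By continuity, it is $\eta_0$-regular for all starting points sufficiently near $x^*+hu$. Lemma 3.3 gives the rate from these points. The density statement follows by dominated convergence in polar coordinates. □

## 4. Linear convergence results

Lemma 3.2 used that $|I_k|$ is comparable to $\|\psi_k\|$. If $I_k$ is positive and much smaller than $\|\psi_k\|^2$, the squared sines have too little total effect to remove the defect.

**Lemma 4.1** *There is $\eta>0$ with the following property. Suppose that, for some $k$,*

$$\|\psi_k\|<\eta,\qquad0<I_k<\eta\|\psi_k\|^2,\qquad a_{k+1}<\eta I_k. \tag{4.1}$$

*Then the run is infinite, converges R-linearly to $x^*$, and satisfies $\inf_ja_{j+1}/a_j>0$.*

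**Proof** Put $\epsilon=\|\psi_k\|$. We prove by induction that $\|\psi_j-\psi_k\|\le\epsilon/2$ and $I_j>0$ for all $j\ge k$.

Suppose that this holds for $k\le j\le K$. For these indices, $b_j\ge\epsilon/C$ and $a_{j+1}\le C4^{k-j}a_{k+1}$. By (2.6),

$$I_{j+1}\le I_j-I_j^2/C+Ca_{j+1}. \tag{4.2}$$

Thus $I_j\le CI_k$ and $|c_j|=I_j/b_j\le C\eta\epsilon$. For small $\eta$, (2.6) also gives $I_{j+1}\ge I_j/2-Ca_{j+1}$. Hence

$$2^{K+1-k}I_{K+1}\ge I_k-Ca_{k+1}>0.$$

Summing (4.2), we now obtain $\sum_{j=k}^KI_j^2\le CI_k$. It follows that
$$\sum_{j=k}^Kc_j^2\le CI_k/\epsilon^2\le C\eta.$$
By (2.7),

$$\|\psi_{K+1}-\psi_k\|\le C(\eta\epsilon+I_k+a_{k+1})\le\epsilon/2$$

for small $\eta$. This completes the induction. Finally, $a_{j+1}/a_j=t_jb_j\ge\epsilon/C$, and (2.9) gives R-linear convergence. □

**Theorem 4.1** *Let $A$ be positive definite with $m\ge3$ distinct eigenvalues. For almost every symmetric trilinear form $\mathcal T$, the following holds for every $f$ that satisfies Assumption A with this Hessian and with $\nabla^3f(x^*)=\mathcal T$.*

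*Each neighborhood of $x^*$ contains a nonempty open set of starting points from which Algorithm 2.1 does not terminate, converges R-linearly, and satisfies $\inf_k\|g_{k+1}\|/\|g_k\|>0$.*

**Proof** We first find an arc in $\mathcal U$ along which $I'$ changes sign while $\Gamma\neq0$. Since $I_1=0$, differentiation of (2.6) for $f_h$ gives

$$I'(u)=\sum_{k=1}^{m-1}\frac{\mathcal T[\bar d_k,\bar d_{k+1},\bar x_{k+2}-\bar x_k]}{2\bar a_k^2}.$$

The $k$th term is $O(\bar a_{k+1})$. We read it as zero if the quadratic run has stopped by the index $k+1$. This extends $I'$ to a continuous, odd, semialgebraic function on the unit sphere.

We use the standard dimension theory of semialgebraic sets [1]. For almost every $\mathcal T$, the following statements hold.

(a) $I'\ne0$ almost everywhere on the sphere. This was shown in the proof of Theorem 3.1.

(b) If the $i$th eigenspace is a line, then $I'\ne0$ almost everywhere on the subsphere $u^i=0$. This is (a) for the corresponding invariant subspace, which has $m-1\ge2$ distinct eigenvalues.

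(c) $\Gamma$ has only finitely many zeros in $\mathcal U$. Indeed, by Lemma 3.4 the set $\{(u,\mathcal T):\Gamma=0\}$ has codimension $n-1$, which is the dimension of $\mathcal U$.

Let $\Sigma$ consist of the zeros of $I'$ outside $\mathcal U$ and the zeros of $\Gamma$ in $\mathcal U$. By (b) and (c), this is a closed semialgebraic set of codimension at least two in the sphere. Its complement is therefore connected.

By (a), the closures of $\{I'>0\}$ and $\{I'<0\}$ cover that complement. By oddness, both meet it. They consequently have a common point outside $\Sigma$, and this point lies in $\mathcal U$. Near it we can choose a compact arc in $\mathcal U$ on which $\Gamma\ne0$ and at whose ends $I'$ has opposite signs.

Start the algorithm at $x^*+hu$, with $u$ on this arc and $h$ small. By (3.12) and (2.7), uniformly on the arc,

$$\psi_j=s_m\cdots s_{j-1}\psi_m+O(h^2),\qquad m<j\le2m,$$

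and the products are at least $s_*^m$. Thus $h/C\le\|\psi_j\|\le Ch$ for $m\le j\le 2m$. In particular, the run has not stopped and $I_{2m}$ is continuous on the arc.

At the two ends, $I_{2m}$ has opposite signs and absolute value at least $h/C$. Hence $I_{2m}=h^{9/4}$ at some point of the arc. By (2.8), $a_{2m+1}=O(h^{5/2})$. So (4.1) holds at this point with $k=2m$, for every sufficiently small $h$. The inequalities are strict and persist for nearby starting points. Lemma 4.1 completes the proof. □

## 5. Conclusion

With exact line search, the squared sine in the MHS formula generically removes the need for restarts near a nondegenerate minimizer whose Hessian is not scalar. The convergence is $m$-step superlinear from a set of starting points of density one, where $m$ is the number of distinct Hessian eigenvalues. For $m\ge3$, open sets of linearly convergent starting points generically accumulate at the same minimizer.

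The lower bound in (3.9) shows that the superlinear runs constructed here are not $m$-step quadratically convergent. We have not determined their exact rate. The results do not cover exceptional third derivatives, such as $\mathcal T=0$, or line searches with a fixed Wolfe-Powell tolerance.
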